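# Maximizing Multiparameter Objectives over Matroids with Few Oracle Calls

Claude

*Autonomous unpublished manuscript*

Let $M$ be a matroid of rank $r\ge1$ on $n$ elements, each carrying $k$ rational parameters, where $k\ge2$ is fixed. Consider the problem of maximizing a convex function of the $k$ parameter sums over the bases of $M$. For $k\ge3$, the best earlier bound we know on the number of calls to the matroid oracle is $O(n^{2k-2})$. We give a strongly polynomial algorithm that makes $O(n^{\lfloor k/2\rfloor}r^{\lceil k/2\rceil}\log n)$ calls to a rank oracle if $M$ is representable over some field or $k\le4$, and $n^{\lfloor k/2\rfloor}r^{O(1)}\log n$ calls for every matroid. A randomized algorithm makes an expected $n^{\lfloor k/2\rfloor}r^{O(1)}$ calls to an independence oracle. For each fixed rank $r\ge3\lfloor k/2\rfloor$ this is optimal up to a constant factor, even for the Euclidean norm. For unrestricted rank the worst-case number of calls lies between $\Omega(n^{k-1})$ and $O(n^k)$. These bounds count oracle calls; the number of arithmetic operations is not reduced.

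## 1. Introduction

Let $M$ be a matroid of rank $r\ge1$ on a ground set $N$ of $n$ elements, with rank function $\operatorname{rk}$ and set of bases $\beta$. Each $i\in N$ has a weight $w_i\in\mathbb Q^k$, and $W(B)=\sum_{i\in B}w_i$. Throughout, $k\ge2$ is fixed, and implied constants may depend on it.

A basic example of the problems treated here is

$$\max_{B\in\beta}\ \|W(B)\|^2. \tag{1.1}$$

More generally, for a convex function $g$ on $\mathbb R^k$, consider

$$\max_{B\in\beta}\ g(W(B)). \tag{1.2}$$

The matroid is accessible only through an oracle. A *rank oracle* returns $\operatorname{rk}(S)$ for a given $S\subseteq N$, and an *independence oracle* tells whether $S$ is independent. We ask how many calls are needed.

Hassin and Tamir [HT] solved (1.2) in polynomial time when $g$ is a polynomial, and in strongly polynomial time when $k=2$ and $g$ is at most cubic. For $k=2$ they examine $O(n^4)$ tournaments and consult the oracle for each. Onn [O] gave a strongly polynomial algorithm for every convex $g$, with $O(n^{2k-1})$ independence tests. For $k\ge3$, Hausbrandt and Ruzika [HR] lowered the number of tests to $O(n^{2k-2})$, one for each cell of the arrangement in which the order of the elements is constant. The bound on the number of regions in the recent paper [MW] has the same order. For $k=2$ sharper tools are available [D, E], and we claim no advance in that case.

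The methods of [O] and [HR] produce what we call a *complete list*. This is a list of bases whose weights include every extreme point of
$$P=\operatorname{conv}\{W(B):B\in\beta\}.$$
Such a list contains a solution of (1.2) for every convex $g$.

Complete lists can be long even when the rank is small. Take a partition matroid that selects one element from each of $k-1$ classes, and give the $j$th class the weights $te_j-t^2e_k$, $t=1,\dots,m$. All $m^{k-1}$ bases give distinct extreme points. Hence a method that spends an oracle call on each extreme point makes $\Omega(n^{k-1})$ calls.

We show that a complete list can be found in strongly polynomial time with far fewer calls (Theorem 3.2). Below, $\gamma$ is a constant depending only on $k$.

| Algorithm | Matroids | Calls |
|---|---|---|
| deterministic, rank oracle | representable; all if $k\le4$ | $O(n^{\lfloor k/2\rfloor}r^{\lceil k/2\rceil}\log n)$ |
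| deterministic, rank oracle | all | $O(n^{\lfloor k/2\rfloor}r^{\gamma}\log n)$ |
| randomized, independence oracle | representable | $O(n^{\lfloor k/2\rfloor}r^{\lceil k/2\rceil+1})$ expected |
| randomized, independence oracle | all | $O(n^{\lfloor k/2\rfloor}r^{\gamma+1})$ expected |
| deterministic, independence oracle | all | $O(n^k)$ |

No representation has to be supplied. The last line is elementary, and the main work goes into the other four.

We also prove lower bounds (Theorem 4.2). For fixed $r\ge3\lfloor k/2\rfloor$, the randomized complexity of (1.1), and of (1.2), turns out to be $\Theta(n^{\lfloor k/2\rfloor})$ calls with either oracle. For example, with four parameters and fixed rank at least six, $n^2$ replaces $n^6$ and is best possible. For $2k\le r\le n/3$, the first line of the table is within a factor $O(r\log n)$ of the optimum for finding a complete list.

The approach is as follows. The greedy algorithm needs only the ranks of sets cut from the points $w_i$ by halfspaces. These sets correspond to the cells of an arrangement of $n$ hyperplanes in $\mathbb R^k$. Call a vertex of the arrangement *free* if none of the elements defining it is spanned by the elements whose halfspaces strictly contain it. At any other vertex, the rank of one adjacent cell follows from the ranks of the others. Oracle calls are therefore needed only at free vertices, and we show that these are few and can be found cheaply.

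For uniform matroids our count of free vertices is the Clarkson–Shor bound on shallow vertices [CS]. A colored version of that bound appears in [BOP]. In a general matroid a free vertex may lie in almost all the halfspaces, and we use different arguments.

In §2 we count free vertices and compute the ranks of all cells. In §3 we apply this to (1.2). In §4 we remove a nondegeneracy assumption, prove the lower bounds, and say what remains open.

## 2. Matroids and arrangements of halfspaces

**Definitions.** Add to $M$ a set $A$ of $k+1$ coloops, and put $E=N\cup A$. The extended matroid has rank $\rho=r+k+1=O(r)$ and is representable whenever $M$ is. A call to its oracle costs one call to that of $M$. Its closure operator is denoted by $\operatorname{cl}$.

A *system* consists of affine functions $h_i(z)=a_i\cdot z-b_i$ on $\mathbb R^k$, $i\in E$, and a vector $c$. It is *regular* if the following conditions hold.

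(R1) Any $k$ members of the family formed by $c$ and the $a_i$ are linearly independent.

(R2) No $k+1$ of the $h_i$ have a common zero.

(R3) The set $\Delta=\{z:h_i(z)\le0,\ i\in A\}$ is a $k$-dimensional simplex. Its corner $z_0$ maximizing $c\cdot z$ satisfies $h_i(z_0)<0$ for all $i\in N$.

All systems in this section are regular. For $z\in\Delta$ let

$$S(z)=\{i\in N:h_i(z)>0\},\qquad T(z)=\{i\in E:h_i(z)=0\}.$$

A *vertex* is a point $v\in\Delta$ with $|T(v)|=k$. It is *free* if
$$T(v)\cap\operatorname{cl}(S(v))=\emptyset .$$
In particular, $z_0$ is free. If elements of $N$ are deleted, the system stays regular, and a free vertex $v$ stays free as long as $T(v)$ is kept.

A *cell* is a connected component of the part of $\Delta$ where no $h_i$ vanishes. The set $S(z)$ is constant on a cell $C$ and is denoted by $S(C)$. There are $O(n^k)$ vertices and cells. The *rank table* lists $\operatorname{rk}(S(C))$ for all cells $C$.

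The cells around a vertex $v$ are indexed by the sets $U\subseteq T(v)\cap N$. The cell $C(v,U)$ has the set $S(v)\cup U$.

A vector $d$ is *generic* if it is not in the span of any $k-1$ of the $a_i$. Then $d\cdot z$ has a unique maximizer on the closure of each cell. This maximizer is a vertex, the *top* of the cell. Exactly one of the $2^k$ orthants at a vertex has all its edges descending. Hence

$$\text{if $v$ is the top of $C$, then every other cell around $v$ has a higher top.} \tag{2.1}$$

Let $d$ be generic, let $1\le j\le k$, and let $D\subseteq E$ have $k-j$ elements. A vertex $v$ is a *$(D,d)$-peak* if $D\subseteq T(v)$ and, in the expansion $d=\sum_{i\in T(v)}\lambda_ia_i$, we have $\lambda_i>0$ for every $i\in T(v)-D$.

**Example 2.1.** If $M$ is uniform, a vertex that is not a corner of $\Delta$ is free exactly when $|S(v)|<r$. If $M$ is a partition matroid with unit capacities, $v$ is free exactly when no class meets both $T(v)$ and $S(v)$. In the second case $S(v)$ may be very large. ∎

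We first count peaks. For uniform matroids this is the question studied by Clarkson [C]. Part (a) below uses the triangularity argument behind the two families theorem of Lovász [L] and its skew form [F]. Part (b) uses concave chains, as in Dey [D].

Part (c) uses the following theorem of Alon, Pach, Pinchasi, Radoičić and Sharir [APPRS]. *Let a graph on $m$ points of $\mathbb R^s$ be defined by a symmetric semialgebraic relation of bounded description complexity. Then it has a clique or a stable set of size at least $m^\delta$, where $\delta>0$ depends only on $s$ and the complexity.*

**Theorem 2.1.** *Let $d$ be generic and $|D|=k-j$. The number of free $(D,d)$-peaks is at most*

(a) $\binom{\rho+j-1}{j}$, *if $M$ is representable over some field;*

(b) $\rho^j$, *if $j\le2$;*

(c) $\rho^{\gamma}$ *in all cases, where $\gamma$ depends only on $k$.*

**Proof.** List the free peaks as $v_1,\dots,v_m$ in nonincreasing order of $d\cdot v$. Put $S_p=S(v_p)$ and $T_p=T(v_p)-D$.

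Let $p<q$, and let $\lambda_i$ be the coefficients of $d$ at $v_q$. Then
$$0\le d\cdot(v_p-v_q)=\sum_{i\in T_q}\lambda_ih_i(v_p).$$
The values $h_i(v_p)$, $i\in T_q$, are not all zero, because $v_p\ne v_q$. So one of them is positive. Its index is in $N$, because $v_p\in\Delta$. Therefore

$$T_q\cap S_p\ne\emptyset\quad(p<q),\qquad\qquad T_p\cap\operatorname{cl}(S_p)=\emptyset. \tag{2.2}$$

(a) Represent the extended matroid by vectors $u_i\in K^\rho$. By extending the field we may assume that $K$ is infinite.

Consider the linear functionals that vanish on all $u_i$, $i\in S_p$. By (2.2), for each $i\in T_p$ those that also vanish at $u_i$ form a proper subspace. Hence there is such a functional $y_p$ that is nonzero at every $u_i$, $i\in T_p$. Define
$$f_q(y)=\prod_{i\in T_q}y(u_i).$$
Then $f_p(y_p)\ne0$, while $f_q(y_p)=0$ for $p<q$. So $f_1,\dots,f_m$ are linearly independent forms of degree $j$ in $\rho$ variables, and (a) follows.

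(c) Order each set $T_q$. Color a pair $p<q$ by the least $t\in\{1,\dots,j\}$ such that the $t$th element of $T_q$ lies in $S_p$.

Suppose that all pairs among $p_1<\dots<p_\ell$ have color $t$, and let $i_s$ be the $t$th element of $T_{p_s}$. The elements $i_{s+1},\dots,i_\ell$ lie in $S_{p_s}$, so by (2.2) they do not span $i_s$. Thus $i_1,\dots,i_\ell$ are independent, and $\ell\le\rho$.

Encode $p$ by the number $p$, the point $v_p$, and the coefficients of the functions $h_i$, $i\in T_p$. Each color is then a symmetric semialgebraic relation, whose dimension and complexity are bounded in terms of $k$. Apply the theorem of [APPRS] to color 1. If it yields a stable set, apply it to color 2 within that set, and so on. We obtain a monochromatic set of size at least $m^{\delta^k}$. Hence $m\le\rho^{\delta^{-k}}$.

(b) For $j=1$ there is only one color, so $m\le\rho$.

Let $j=2$. In the plane $\{z:h_i(z)=0,\ i\in D\}$ choose coordinates $(s,t)$ with $t=d\cdot z$. Each constraint $h_i\le0$, $i\in E-D$, takes the form $s\le\ell_i(t)$ or $s\ge\ell_i(t)$ with $\ell_i$ affine. Let $E^+$ and $E^-$ be the two resulting classes. No three of the lines $s=\ell_i(t)$ are concurrent.

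Order $E^+$ by increasing $\ell_i(t)$, and follow the greedy base of $E^+$ as $t$ grows. The order changes by transpositions of adjacent elements. Such a transposition either leaves the greedy base unchanged, or replaces the element that was first by the other one, whose line has smaller slope. Follow each element of the base and its successive replacements. This traces the graphs of at most $\rho$ concave functions $\varphi_1,\varphi_2,\dots$. In the same way, the decreasing order on $E^-$ gives at most $\rho$ convex functions $\psi_1,\psi_2,\dots$.

At a peak $v_p$, the vector $d$ restricted to the plane is a positive combination of the two normals. So $T_p=\{e,f\}$ with $e\in E^+$ and $f\in E^-$. For $t$ near $d\cdot v_p$, the elements preceding $e$ in $E^+$ lie in $S_p$ and do not span $e$. Thus $\ell_e$ agrees locally with some $\varphi_a$. Likewise $\ell_f$ agrees locally with some $\psi_b$.

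Near $v_p$, the convex set $\{(s,t):\psi_b(t)\le s\le\varphi_a(t)\}$ coincides with the wedge $\{h_e\le0,\ h_f\le0\}$. Hence $v_p$ is its unique highest point. The pair $(a,b)$ therefore determines $v_p$, and $m\le\rho^2$. ∎

The step from peaks to all vertices is borrowed from Seidel's proof of the asymptotic upper bound theorem [S].

**Theorem 2.2.** *The number of free vertices is*

(a) $O(n^{\lfloor k/2\rfloor}r^{\lceil k/2\rceil})$, *if $M$ is representable or $k\le4$;*

(b) $O(n^{k-2}r^2)$ *for every $M$, if $k\ge3$;*

(c) $O(n^{\lfloor k/2\rfloor}r^{\gamma})$ *for every $M$.*

**Proof.** At a vertex $v$ write $c=\sum_{i\in T(v)}\lambda_ia_i$. By (R1) no $\lambda_i$ is zero, so at least $\lceil k/2\rceil$ of them have the same sign. Thus, for any $j\le\lceil k/2\rceil$, the vertex is a $(D,c)$-peak or a $(D,-c)$-peak for some $D$ of size $k-j$. There are $O(n^{k-j})$ such sets $D$. Apply Theorem 2.1 with $j=\lceil k/2\rceil$ for (a) and (c), and with $j=2$ for (b). ∎

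We next compute the rank table with a rank oracle. The basic operation is a *move* from a free vertex $v$.

Choose $i\in T(v)$ and one of the two rays from $v$ on the line $\{z:h_l(z)=0,\ l\in T(v)-i\}$. Discard the ray if it leaves $\Delta$ at once. Let $Y$ be the value of $S(z)$ on the ray just after $v$, so that $Y$ is $S(v)$ or $S(v)+i$.

List the elements of $E-T(v)$ whose functions vanish on the ray, in the order of their zeros: $i_1,i_2,\dots$. Let $e$ be the first one outside $\operatorname{cl}(Y)$. It exists because the ray eventually leaves $\Delta$. The move ends at the zero $u$ of $h_e$. This point is a vertex, and

$$T(u)=T(v)-i+e,\qquad S(z)\subseteq\operatorname{cl}(Y)\ \text{ for all } z\in[v,u]. \tag{2.3}$$

The element $e$ is found by binary search for the least $t$ with $\operatorname{rk}(Y\cup\{i_1,\dots,i_t\})>\operatorname{rk}(Y)$. This familiar device (see, e.g., [CLSSW]) takes $O(\log n)$ calls. Another $k+1$ calls decide whether $u$ is free.

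**Algorithm 1.** *The rank table from a rank oracle*

*Step 1.* Start a list with $z_0$. Perform all moves from each listed vertex, and append every new free vertex that is reached.

*Step 2.* Process the cells in nonincreasing order of the height of their tops with respect to $c$. Let $v$ be the top of the current cell $C$. If $v$ is listed, obtain $\operatorname{rk}(S(C))$ from the oracle. Otherwise obtain it from the equation

$$\sum_{U\subseteq T(v)\cap N}(-1)^{|U|}\operatorname{rk}(S(v)\cup U)=0. \tag{2.4}$$

**Theorem 2.3.** *If there are $\Phi$ free vertices, Algorithm 1 computes the rank table with $O(\Phi\log(n+1))$ calls.*

**Proof.** We first show that every free vertex $v$ is listed, by downward induction on $c\cdot v$. This is clear for $z_0$, so let $v\ne z_0$ and put $F=\operatorname{cl}(S(v))$.

The cone $\{z:h_i(z)\le0,\ i\in T(v)\}$ has apex $v$ and contains $z_0$, which is higher than $v$. So one of its edges ascends. Consider the move along this edge, and let $i$ be the element it releases. Here $Y=S(v)$. By (2.3), the endpoint $u$ has $S(u)\subseteq F$ and $T(u)\cap F=\emptyset$. Hence $u$ is free. It is higher than $v$, so it is listed.

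Now consider the move from $u$ toward $v$, with initial set $Y'$. By (2.3), $\operatorname{cl}(Y')\subseteq F$. Since $i\notin F$, this move ends at a point $u'$ no farther than $v$. The set $T(u')$ consists of $T(v)-i$ and one element outside $\operatorname{cl}(Y')$, while $S(u')\subseteq\operatorname{cl}(Y')$. Thus $u'$ is free, and it is listed. Repeating this argument along the segment $[u,v]$, we reach $v$.

In Step 2, an unlisted vertex $v$ is therefore not free. Some $f\in T(v)$ is spanned by $S(v)$, and $f\in N$ because the elements of $A$ are coloops. The terms of (2.4) for $U$ and $U+f$ cancel, so (2.4) holds. By (2.1), all its terms except the one for $C$ are already known.

Step 1 performs at most $2k\Phi$ moves. Step 2 makes at most one call for each free vertex. ∎

Binary search of this kind is not available with an independence oracle. Instead we insert the elements in random order, and maintain for each cell $C$ a maximal independent subset $I(C)$ of $S(C)$. In the following, cells, vertices and freeness refer to the elements inserted so far.

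**Algorithm 2.** *The rank table from an independence oracle*

*Step 1.* Start with the elements of $A$ alone, and a single cell with $I(C)=\emptyset$. Perform Steps 2 and 3 for each $e\in N$, in uniformly random order.

*Step 2.* Take tops with respect to $a_e$. Process the cells on whose top $h_e$ is positive, in nonincreasing order of height. For a cell $C$ with top $v$, decide whether $S(C)$ spans $e$ by the first rule that applies.

(i) If $v$ is not free, choose $f\in T(v)\cap\operatorname{cl}(S(v))$. Copy the answer from the cell around $v$ that differs from $C$ only in $f$.

(ii) If $C\ne C(v,\emptyset)$ and $S(v)$ spans $e$, answer yes.

(iii) Test whether $I(C)+e$ is independent.

*Step 3.* Split the cells by the hyperplane $h_e=0$. A part of $C$ receives $I(C)+e$ if $h_e>0$ on it and $S(C)$ does not span $e$. Otherwise it receives $I(C)$.

The analysis combines the sampling technique of [CS] with a backward argument of the kind used for spanning trees in [KKT].

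**Theorem 2.4.** *Algorithm 2 always computes the rank table. Its expected number of calls is $O(n^{\lfloor k/2\rfloor}r^{\lceil k/2\rceil+1})$ if $M$ is representable, and $O(n^{\lfloor k/2\rfloor}r^{\gamma+1})$ in general. The table can also be computed deterministically with $O(n^k)$ calls to an independence oracle.*

**Proof.** By (R1), $a_e$ is generic for the current system. Freeness of $v$, and a suitable $f$, can be read from the current table. By (2.1), the answers used in rules (i) and (ii) are already known. Rule (i) is correct because the two sets have the same closure. Rule (ii) is correct because $S(v)\subseteq S(C)$. So the table is correct.

Each vertex is the top of at most one cell, and rule (iii) is used only at free vertices. There are two cases.

If $C=C(v,\emptyset)$, then $v$ is an $(\emptyset,a_e)$-peak. By Theorem 2.1, the total number of such calls is $O(nr^k)$ for representable $M$, and $O(nr^\gamma)$ in general. Since $r\le n$, both are within the claimed bounds.

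Otherwise $v$ is free, $h_e(v)>0$, and $S(v)$ does not span $e$. Call such a pair $(v,e)$ a *conflict*. Fix the set $R$ of the first $m$ elements, so that the $m$th element is uniformly distributed in $R$. Let $\Phi(m)$ be the largest number of free vertices in a subsystem with at most $m$ elements of $N$.

Call a vertex $v$ of the system on $R$ *nearly free* if, for some $e\in R$ with $h_e(v)>0$, it is free in the system on $R-e$. Retain each element of $R$ independently with probability $1/2$. If $T(v)\cap N$ is retained and $e$ is not, then $v$ is a free vertex of the retained system. This has probability at least $2^{-k-1}$. Hence there are at most $2^{k+1}\Phi(m)$ nearly free vertices.

Suppose that $(v,e)$ is a conflict when $e$ is inserted last among $R$. Then $v$ is nearly free, and $e$ is a coloop of the restriction of $M$ to $\{i\in R:h_i(v)>0\}$. This restriction has at most $r$ coloops. So the expected number of conflicts at the $m$th insertion is at most
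$$2^{k+1}\,r\,\Phi(m)/m .$$
Bound $\Phi(m)$ by Theorem 2.2 and sum over $m\le n$. Since $\lfloor k/2\rfloor\ge1$, this gives both estimates.

For the last assertion, let $C$ be a cell with $S(C)\ne\emptyset$. Walk from a generic point of $C$ toward $z_0$. By (R3), the first hyperplane crossed belongs to some $e\in S(C)$, and we enter a cell $C'$ with $S(C')=S(C)-e$. One test yields $I(C)$ from $I(C')$. So we may process the cells in order of $|S(C)|$, with one call each. ∎

Apart from oracle calls, these algorithms only enumerate vertices and cells, and compare rational expressions of bounded degree in the coefficients. For fixed $k$ they are strongly polynomial.

## 3. The optimization model

We return to (1.2). It suffices to assume that $g$ is quasiconvex and that its values at two given points can be compared. This covers the convex polynomials of [HT]. A quasiconvex function attains its maximum over $P$ at an extreme point, so our task is to construct a complete list.

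As in [O], consider the hyperplanes $\{x:x\cdot(w_i-w_j)=0\}$ for $w_i\ne w_j$, and add the hyperplane $x_k=0$. Choose one vector from each full-dimensional region of this arrangement, scaled so that $x_k=\pm1$. The resulting set $X$ has $O(n^{2k-2})$ members. It is computed in strongly polynomial time, without consulting the oracle.

Identify $N$ with $\{1,\dots,n\}$. For $x\in X$, order $N$ by decreasing $x\cdot w_i$, breaking ties by increasing index. Let $S_\ell(x)$ be the set of the first $\ell$ elements. The greedy base $B(x)$ contains the $\ell$th element exactly when
$$\operatorname{rk}(S_\ell(x))>\operatorname{rk}(S_{\ell-1}(x)). \tag{3.1}$$

**Lemma 3.1.** *The bases $B(x)$, $x\in X$, form a complete list.*

**Proof.** An extreme point $y$ of $P$ is the unique maximizer of $x^*\cdot y$ over $P$ for an open set of vectors $x^*$. Choose such a vector on none of the above hyperplanes, and let $x\in X$ represent its region. The two vectors induce the same order on $N$. Hence $B(x)$ maximizes $x^*\cdot W(B)$, and $W(B(x))=y$. ∎

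It remains to obtain the ranks in (3.1). For $\sigma\in\{1,-1\}$, define the functions

$$h_i(z)=\sum_{j<k}w_{ij}z_j+\sigma w_{ik}-i\eta-z_k,\qquad i\in N. \tag{3.5}$$

Here $\eta>0$ is chosen so that $n\eta$ is smaller than every nonzero value $|x\cdot(w_i-w_j)|$, $x\in X$.

Let $x\in X$ have $x_k=\sigma$. At the points $z=(x_1,\dots,x_{k-1},\tau)$, the values $h_i(z)$ are distinct and decrease along the order belonging to $x$. For each $\ell$ we can thus choose $\tau$ so that no $h_i(z)$ is zero and $\{i:h_i(z)>0\}=S_\ell(x)$. Let $Z_\sigma$ be the finite set of points so chosen.

Put $c=e_k$ and $z_0=(0,\dots,0,H)$. Take $H$ so large that $z_0$ lies above $Z_\sigma$ and all $h_i(z_0)$ are negative. Let $\Delta$ be a simplex with apex $z_0$ and a horizontal base, large enough to contain $Z_\sigma$ in its interior. Its facets define the functions $h_i$, $i\in A$. Then (R3) holds, and every $S_\ell(x)$ with $x_k=\sigma$ is the set of a cell.

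The following assumption will be removed in §4.1.

*Nondegeneracy Assumption.* Both systems satisfy (R1) and (R2).

**Algorithm 3.** *Solving (1.2)*

*Step 1.* Compute $X$ and the two systems.

*Step 2.* Compute their rank tables by one of the methods of §2.

*Step 3.* Read the bases $B(x)$, $x\in X$, from the tables by (3.1).

*Step 4.* Return one of these bases with the largest value of $g$.

Only Step 2 consults the matroid oracle. Lemma 3.1 and Theorems 2.2–2.4 now give the main result.

**Theorem 3.2.** *Fix $k\ge2$. Let $M$ be a matroid of rank $r\ge1$ on $n\ge2$ elements, with weights in $\mathbb Q^k$. A complete list, and a solution of (1.2) for any quasiconvex $g$ given by a comparison oracle, can be found in strongly polynomial oracle time within each of the following bounds. The constant $\gamma$ depends only on $k$.*

(a) *Deterministically, with*
$$O\big(n^{\lfloor k/2\rfloor}r^{\lceil k/2\rceil}\log n\big)$$
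*calls to a rank oracle, if $M$ is representable over some field or $k\le4$.*

(b) *Deterministically, with*
$$O\big(\min\{n^{k-2}r^2,\ n^{\lfloor k/2\rfloor}r^{\gamma}\}\log n\big)$$
*calls to a rank oracle, for every $M$, if $k\ge3$.*

(c) *By a randomized algorithm that is always correct, with an expected number*
$$O\big(n^{\lfloor k/2\rfloor}r^{\gamma+1}\big)$$
*of calls to an independence oracle, for every $M$. If $M$ is representable, $\gamma$ may be replaced by $\lceil k/2\rceil$.*

(d) *Deterministically, with $O(n^k)$ calls to an independence oracle, for every $M$.*

## 4. Extensions and concluding remarks

**4.1. Removing the nondegeneracy assumption.** We use a perturbation along the moment curve, as in [EC]. Number the vectors $a_i$, $i\in E$, and $c$ by $t=1,\dots,n+k+2$. Add $\epsilon(t,t^2,\dots,t^k)$ to the $t$th vector, and add $\epsilon$ to each $b_i$.

The determinant of any $k$ of the perturbed vectors is a polynomial in $\epsilon$ whose leading coefficient is a nonzero multiple of a Vandermonde determinant. The same holds for any $k+1$ of the vectors $(a_i,b_i)$. Hence (R1) and (R2) hold for all sufficiently small $\epsilon>0$.

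Before the perturbation, $z_0$ is the unique maximizer of $c$ on $\Delta$, all $h_i(z_0)$, $i\in N$, are negative, and no $h_i$ vanishes on $Z_\sigma$. These are open conditions. So (R3) persists, and each $S_\ell(x)$ is still the set of a cell.

The parameter $\epsilon$ is carried as a symbol. Every geometric decision in §2 depends on the signs of polynomials of bounded degree in $\epsilon$, and these are read from their lowest nonzero coefficients. Steps 3 and 4 of Algorithm 3 use the original orders and weights. Thus Theorem 3.2 holds without the assumption.

**4.2. Lower bounds.** In this subsection an algorithm knows the weights and $g$, has unlimited computing time, may be randomized, and must succeed with probability at least $2/3$. A rank oracle answers an independence test in one call, so the bounds apply to both oracles.

We hide one base in a sparse paving matroid. This is a classical method; see [JK], and [DKS] for a recent use. Call a family $\mathcal H$ of $s$-subsets of a set $Q$, $|Q|>s\ge2$, *sparse* if any two members share at most $s-2$ elements. For such a family there is a matroid $Q(\mathcal H)$ in which the members of $\mathcal H$ have rank $s-1$, and every other set $Y$ has rank $\min\{|Y|,s\}$.

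**Lemma 4.1.** *Let $M_1$ be a matroid on a set disjoint from $Q$, let $\mathcal H$ be sparse, and let $\theta$ be a number. Suppose that the sets $B\cap Q$, where $B$ ranges over the bases of $M_1\oplus Q(\emptyset)$ with $g(W(B))>\theta$, are exactly the members of $\mathcal H$. Then solving (1.2) on the matroids*
$$M_H=M_1\oplus Q(\mathcal H-\{H\}),\qquad H\in\mathcal H,$$
*requires at least $\frac23|\mathcal H|-1$ calls in the worst case.*

**Proof.** Every optimal base of $M_H$ meets $Q$ in $H$. The rank of a set $Y$ is the same in $M_H$ as in $M_1\oplus Q(\mathcal H)$, unless $Y\cap Q=H$.

Fix the random choices of an algorithm making at most $q$ calls, and run it on $M_1\oplus Q(\mathcal H)$. For all but at most $q$ members $H$, its run on $M_H$ is identical. The output of that run is correct for at most one of them. So for a uniformly random $H$ the success probability is at most $(q+1)/|\mathcal H|$. ∎

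**Theorem 4.2.** *Fix $k\ge2$. On matroids of rank $r$ with $n$ elements, the worst-case number of calls needed is*

(a) $\Omega(n^{\lfloor k/2\rfloor})$ *for (1.1), for each fixed $r\ge3\lfloor k/2\rfloor$;*

(b) $\Omega(n^{k-1})$ *for (1.1), when $r=2\lfloor n/2k\rfloor$;*

(c) $\Omega(n^{\lfloor k/2\rfloor}r^{\lceil k/2\rceil-1})$ *for (1.2), when $2k\le r\le n/3$, with a suitable convex polynomial $g$ whose degree depends on $n$ and $r$.*

*The matroids used need not be representable. For the task of finding a complete list, the bound in (c) holds already for matroids representable over $\mathbb Q$.*

**Proof.** In each construction $Q$ is divided into pairs, and the members of $\mathcal H$ are unions of pairs. Hence $\mathcal H$ is sparse. Loops and coloops of weight zero are added to $M_1$ to reach the prescribed $n$ and $r$.

(a) Let $j=\lfloor k/2\rfloor$. In each of $j$ mutually orthogonal coordinate planes, choose $m=\Theta(n)$ distinct rational unit vectors. Let $M_1$ be the partition matroid that selects one of these vectors from each plane. For each chosen vector $u$, put into $Q$ a pair of elements of weight $\delta u$, and take $s=2j$.

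Suppose that a base selects $u_1,\dots,u_j$ in $M_1$, and elements of weights $\delta u'_1,\dots,\delta u'_{2j}$ in $Q$. With $y=u_1+\dots+u_j$, its value is
$$j+2\delta\sum_{l=1}^{2j}y\cdot u'_l+O(\delta^2).$$
We have $y\cdot u'_l\le1$, with equality only if $u'_l$ is one of $u_1,\dots,u_j$. So the sum attains its maximum $2j$ exactly when the base contains the pairs of $u_1,\dots,u_j$. For small $\delta>0$, a threshold separates these $m^j$ bases from all others. Apply Lemma 4.1.

(b) Let $r=2q$ and $s=r$. Let $Q$ consist of $k$ classes of $q$ pairs each. Both elements of the $t$th pair in class $i$ have weight
$$\tfrac12\big(\sqrt t-\sqrt{t-1}\,\big)\,e_i .$$
The coefficients decrease strictly with $t$. The $2t$ heaviest elements of a class sum to $\sqrt t$. The $2t-1$ heaviest sum to $\frac12(\sqrt t+\sqrt{t-1})$, whose square is less than $t-\frac12$.

Therefore $\|W(B)\|^2\le q$ for every $r$-set $B\subseteq Q$. Equality holds exactly when $B$ takes an initial run of whole pairs from each class. There are $\binom{q+k-1}{k-1}$ such sets. A threshold slightly below $q$ separates them from the others, and still does so when the weights are replaced by close rationals. Apply Lemma 4.1.

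(c) Put $q=\lfloor r/2\rfloor$, $m=\lfloor(n-1)/2\rfloor$ and $s=2q$. Then $q\ge k$ and $m\ge2q$. For $t=1,\dots,m$, let $Q$ contain a pair of elements of weight $(t,t^2,\dots,t^k)$.

Consider a $q$-subset of $\{1,\dots,m\}$ whose indicator sequence changes value at most $k$ times. Some polynomial of degree at most $k$ is positive on this subset and negative on the other indices. So the union $H$ of the corresponding pairs is the unique maximizer of a linear function of $W$ among the $s$-subsets of $Q$. Let $\mathcal H$ consist of all these unions.

If $k=2j$, the subsets made of $j$ separated blocks qualify. There are $\binom{q-1}{j-1}\binom{m-q+1}{j}$ of them. If $k=2j+1$, the subsets made of $j+1$ separated blocks, the first starting at 1, qualify. There are $\binom{q-1}{j}\binom{m-q}{j}$ of them. In both cases
$$|\mathcal H|=\Omega(n^{\lfloor k/2\rfloor}r^{\lceil k/2\rceil-1}).$$

For $H\in\mathcal H$, choose a rational affine function $L_H$ with $L_H(W(H))>1$ and $0\le L_H(W(Y))<1$ for every other $s$-set $Y\subseteq Q$. For a sufficiently large integer $p$, the convex polynomial $g=\sum_{H}L_H^{2p}$ exceeds 1 at $W(Y)$ exactly when $Y\in\mathcal H$. Apply Lemma 4.1 with $\theta=1$.

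For the final assertion, compare $Q(\emptyset)$ with $Q(\{H\})$. Both are representable over $\mathbb Q$: for the second, choose the vectors of $H$ generically in a hyperplane, and the others generically. A complete list for the first must contain $H$, and one for the second cannot. Only a query that meets $Q$ in $H$ distinguishes them. So on $Q(\emptyset)$ such a query is made with probability at least $1/3$, for every $H\in\mathcal H$. The expected number of calls is at least $|\mathcal H|/3$. ∎

An algorithm that is always correct can be stopped after three times its expected number of calls, and it then succeeds with probability at least $2/3$. Theorems 3.2(c) and 4.2(a) therefore give the following.

**Corollary 4.3.** *For fixed $k\ge2$ and fixed $r\ge3\lfloor k/2\rfloor$, the optimal worst-case expected number of calls for (1.1), and for (1.2), is $\Theta(n^{\lfloor k/2\rfloor})$. This holds for both oracles.*

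**4.3. Related models.** The rank tables do not depend on $g$, so further objectives with the same weights cost no further calls. The tables of a truncation of $M$ are obtained by truncating the entries. Hence the bounds of Theorem 3.2 also hold for maximization over all independent sets, by the reduction to truncations in [HT].

A rank oracle for $M$ provides one for its dual, and duality preserves representability. Passing to complementary bases, we may thus replace $r$ by $\min\{r,n-r\}$ in Theorem 3.2(a) and (b), provided $r<n$.

**4.4. What remains open.** When the rank grows with $n$, our bounds do not meet. For $2k\le r\le n/3$, a factor $O(r\log n)$ separates Theorem 3.2(a) from Theorem 4.2(c).

Part of this gap is an old geometric problem. The proof of Theorem 4.2(c) works for any $m$ points in $\mathbb R^k$. It shows that the number of calls is at least a constant times the number of their $q$-subsets that can be cut off by a hyperplane. For $k\ge4$, the recent upper bound of [CQW] on this number is $O(m^{\lfloor k/2\rfloor}q^{\lceil k/2\rceil-1/k})$. Saving a power of $r$ larger than $r^{1/k}$ in Theorem 3.2(a) would improve it.

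We do not know whether representability is needed in Theorem 2.2(a) when $k\ge5$. Finally, Algorithm 3 still scans $O(n^{2k-2})$ orders. The saving obtained here is in oracle calls only.
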